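\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{defin}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\move}{\operatorname{move}}

\begin{document}

\title{On the Cubic Worst-Case Bit Complexity of Linearly Convergent Distributed Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A distributed algorithm that converges with rate $\sigma$ in some norm can be quantized without losing its linear convergence. We ask how many bits are needed to find its fixed point when the nodes may use any randomized interactive protocol. There are $N$ workers with private Lipschitz message maps of dimension $d$, and a master with a private update rule on a convex state space of dimension $n\le Nd$. We show that the worst-case number of bits, over all norms, is $Nd\min\{1/(1-\sigma),n^2\}\log(KD/\epsilon)$ up to a factor $O(\log K)$. Here $\epsilon/D\le1/100$ is the relative accuracy and $K$ is the product of the two Lipschitz constants. The result assumes that $n$ and $1/(1-\sigma)$ exceed a constant, and that $K$ is at least $1/(1-\sigma)$ and at least a fixed polynomial in $Nd$ and $\log(D/\epsilon)$. Thus quantizing the iteration is nearly optimal until $1/(1-\sigma)$ reaches $n^2$. Beyond that point, with one worker and $d=n$, the cost is cubic in the dimension. The main tool is a query-to-communication lifting theorem with overlapping keys, which is compatible with Lipschitz messages.
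\end{abstract}

\section{Introduction}

Many algorithms in machine learning, networked control and game theory repeat the same two steps. Each node computes a message from the current state, and the state is updated from these messages. In large systems the messages are often the main expense. It is therefore important to know whether the known ways of compressing them are close to the best possible.

Communication complexity~\cite{yao} makes this question precise. Tsitsiklis and Luo~\cite{TL} applied it to convex optimization, and sharper bounds for several nodes and for structured problems appear in~\cite{VWW,AK,Ghadiri}. Another line of work designs quantizers that preserve the convergence rate of a given method, e.g.,~\cite{LKH}. Magn\'usson, Shokri-Ghadikolaei and Li~\cite{MSL} did this for every algorithm that converges linearly in some norm, and Michelusi, Scutari and Lee~\cite{Michelusi} widened the model. With rate $\sigma$ and $N$ messages of dimension $d$, these schemes spend about $Nd/(1-\sigma)$ bits per digit of accuracy. The lower bounds of~\cite{TL,AK} give about $Nd$.

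One might expect the factor $1/(1-\sigma)$ to be avoidable once it exceeds the dimension $n$ of the state. Two nodes can minimize a sum of convex functions with about $n^2$ bits, however badly conditioned it is~\cite{TL}. Fixed points of contractions can be found with about $n$ evaluations in the maximum norm~\cite{CLY} and about $n^2$ in every $\ell_p$ norm~\cite{HLSW}, while the lower bound for these norms is nearly linear~\cite{DGM}. Exponential communication lower bounds are known for Brouwer fixed points~\cite{RW,GKP}, but they use maps whose iteration need not converge. For linearly convergent iterations we know of no published communication lower bound that is more than quadratic in the dimension.

In this paper we determine, up to a logarithmic factor, the bit complexity of the algorithm class of~\cite{MSL} when $n\le Nd$ and the Lipschitz constants may be polynomially large. The contributions are the following.
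\begin{itemize}
\item \emph{A converse for all protocols:} In this regime, every randomized interactive protocol needs $\Omega(Nd\min\{1/(1-\sigma),n^2\})$ bits per digit in the worst case. The workers may pool their data, and the master may broadcast exponentially many bits for free.
\item \emph{A matching scheme:} On a convex state space, about $\min\{1/(1-\sigma),n^2\}$ quantized rounds per digit suffice in every norm. This part combines known ideas from~\cite{MSL,HLSW,Greenberg}.
\item \emph{Lifting with Lipschitz messages:} The lifting theorems of~\cite{GPW,CFKMP} hide each variable in a gadget of its own. We prove a lifting theorem in which neighbouring variables share most of their key, so that a continuous message can carry the keys.
\end{itemize}

\textbf{Notations.} Logarithms are to base $2$, $a_+=\max\{a,0\}$, and $B(x,r)$ is a closed ball in the norm $\|\cdot\|$. The constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute.

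\section{Algorithm Model: Linear Convergence and Protocols}

\subsection{Distributed Iterative Algorithms}

Following~\cite{MSL}, we consider iterations
\[
x^{k+1}=A(C(x^k),x^k),\qquad C=(C_1,\dots,C_N).
\]
Here $C_i:\X\to\R^d$ is the message of worker $i$, and $A:\R^{Nd}\times\X\to\X$ is the update of the master. We take $\X$ to be a closed convex subset of a normed space of dimension at most $n$.

\begin{defin}[\cite{MSL}]\label{def:lin}
The pair $(A,C)$ is $\sigma$-linear, where $\sigma<1$, if there is $x^\star\in\X$ such that, for all $x,x'\in\X$ and $c,c'\in\R^{Nd}$,
\begin{align*}
\|A(C(x),x)-x^\star\|&\le\sigma\|x-x^\star\|,\\
\|A(c,x)-A(c',x)\|&\le L_A\|c-c'\|_\infty,\\
\|C(x)-C(x')\|_\infty&\le L_C\|x-x'\|.
\end{align*}
\end{defin}

As in~\cite{MSL}, the nodes know a point $x^0\in\X$ with $\|x^0-x^\star\|\le D$. They also know the first message, which we normalize to $C(x^0)=0$. We write
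\[
K=\max\{2,L_AL_C\},\qquad M=\min\Big\{\frac1{1-\sigma},\,n^2\Big\}.
\]

\subsection{Communication Protocols}

The set $\X$, the norm, the point $x^0$ and the numerical parameters are public. Worker $i$ knows the whole function $C_i$, and the master knows the whole function $A$. Local computation is free.

\begin{defin}
In a \emph{protocol} the nodes write bits on a common transcript, which determines who writes next. A bit may depend on the function of its writer, on the transcript, and on public random coins. Bits of the workers are \emph{uplink} bits, and bits of the master are \emph{downlink} bits. At the end the master outputs $\hat x$. The protocol \emph{succeeds} if $\|\hat x-x^\star\|\le\epsilon$.
\end{defin}

All bit counts are worst-case counts. A protocol need not run the iteration, and its messages need not be quantized values of $C$.

\section{Optimal Convergence Under Limited Communication}

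\subsection{Limited Communication Algorithms}

We begin with what can be achieved.

\begin{theorem}\label{thm:upper}
Let $\epsilon\le D/2$. For every norm and every closed convex $\X$, some deterministic protocol succeeds on all $\sigma$-linear pairs within
\[
k_\epsilon=O\Big(\min\Big\{\frac1{1-\sigma}\log\frac D\epsilon,\;
n^2\log\frac{D}{(1-\sigma)\epsilon}\Big\}\Big)
\]
rounds. In each round every worker sends $O(d\log\frac K{1-\sigma})$ bits and the master sends $O(n\log\frac2{1-\sigma})$ bits.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

The first term comes from the quantized iteration of~\cite{MSL}. The second comes from the centerpoint method of~\cite{HLSW}, which extends to all norms by a theorem of Greenberg~\cite{Greenberg}. We do not claim that it is computationally efficient.

\subsection{Main Result: A Converse for All Protocols}

\begin{theorem}\label{thm:lower}
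There are absolute constants $c_0>0$ and $M_0$ with the following property. Suppose that
\begin{equation}\label{eq:regime}
\begin{gathered}
n\le Nd,\qquad M\ge M_0,\qquad \epsilon\le D/100,\\
K\ge\big(Nd+\log(D/\epsilon)\big)^{300}.
\end{gathered}
\end{equation}
Then there are a normed space $\X$ of dimension at most $n$ and a point $x^0$ for which the following holds. If a protocol has at most $K^{Nd/100}$ downlink bits and succeeds with probability at least $1/4$ on every $\sigma$-linear pair, then it has at least
\[
c_0\,Nd\,\min\Big\{\frac1{1-\sigma},\,n^2\Big\}\log\frac{KD}\epsilon
\]
uplink bits. This remains true if every worker knows all of $C$, and if $A$ is required to be Lipschitz in $x$ as well.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

Let $B_\epsilon$ be the least number of uplink bits of a protocol that has at most $K^{Nd/100}$ downlink bits and succeeds with probability at least $2/3$, for the worst norm, $\X$ and $x^0$. The two theorems give the following characterization.

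\begin{corollary}\label{cor:main}
Assume~\eqref{eq:regime} and $1/(1-\sigma)\le K$. Then
\[
c_0\le\frac{B_\epsilon}{Nd\,M\log(KD/\epsilon)}\le O(\log K).
\]
If also $1/(1-\sigma)\le n^2$ and $\epsilon=D/100$, then
\[
B_\epsilon=\Theta\Big(\frac{Nd\log K}{1-\sigma}\Big).
\]
\end{corollary}

In the second case the grid quantizer of~\cite{MSL} is optimal among all protocols up to a constant factor. Each factor in its cost is necessary: the number of nodes, the dimension, the bits per coordinate and the number of iterations.

\begin{remark}
Theorem~\ref{thm:lower} uses a specially built polyhedral norm. Its maps contract towards $x^\star$, as Definition~\ref{def:lin} requires, but need not contract all pairs of points. Some limit on the downlink is needed, because a worker that knows $C$ and learns $A$ can simply send $x^\star$. We have not optimized the exponent $300$.
\end{remark}

\subsection{Comparison to~\cite{TL}}

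Take one worker and $d=n$. Let $1/(1-\sigma)=n^2$, let $K$ be a sufficiently large fixed power of $n$, and let $\epsilon=D/100$. Corollary~\ref{cor:main} gives
\[
B_\epsilon=\Theta(n^3\log n).
\]
The answer itself takes $O(n)$ bits to write down, and the convex problems of~\cite{TL} take about $n^2$ bits to solve. Hence the general class of~\cite{MSL} is harder than two-node convex optimization by a factor of about $n$.

\section{From Queries to Bits}

The proof of Theorem~\ref{thm:lower} starts from a map that must be inspected at $\Omega(M)$ places. We then encrypt its values so that each new place costs $\Omega(Nd\log K)$ bits.

The difficulty is that $C$ must be continuous. Suppose that each small region had a key of its own. Every fine open cover of an $n$-dimensional cube has a point in $n+1$ regions. The message would have to carry $n+1$ keys there, and we would lose a factor $n$. Instead we attach single key symbols to the cells of many shifted grids, as in Ostrand's covers~\cite{Ostrand}. Nearby points then share most of their key, and distant points share none of it. This leads to the following model.

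A \emph{system} consists of a finite set $\J$ of key positions, a finite set $\Q$ of cells, and a \emph{window} $V_q\subseteq\J$ for each cell $q$. Two cells are adjacent if their windows meet. Let $(T,Y)$ have an arbitrary finitely supported law, with \emph{plaintext} $T\in\Z_s^{\Q}$ and \emph{target} $Y$. Independently, draw a uniform key $\alpha\in\Z_s^{\J}$ and uniform tables $H_q:\Z_s^{V_q}\to\Z_s$. The ciphertext is
\begin{equation}\label{eq:cipher}
e_q=T_q+H_q(\alpha_{V_q}),\qquad\text{in short } e=T+H(\alpha).
\end{equation}
A \emph{receiver} knows $H$. It adaptively asks for the values at $X=(\alpha,e)$ of Boolean functions from a fixed family $\F$, and then guesses $Y$.

\begin{theorem}\label{thm:lift}
Let $b\ge10$ and $t\ge1$ be integers. Suppose that $s^{|V_q|}\ge2^{20b}$ for all $q$, and that
\[
\max\{t,\ (|\J|+|\Q|)\log s,\ \log|\F|\}\le2^b.
\]
If a receiver with $tb$ questions guesses $Y$ with probability $p$, then some algorithm with $3t$ adaptive queries guesses $Y$ with probability at least $p-1/9$. Here a query names a cell and returns $T$ on all cells within graph distance $10^7bt^3$ of it.
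\end{theorem}
\begin{proof}
See Appendix~\ref{app:lift}.
\end{proof}

The queries return balls because a receiver that knows the key of one window can cheaply complete the key of an almost equal window. We make the grids so fine that these balls are geometrically tiny.

\section{Transmission-time Complexity}

Suppose that the uplinks are error-free and work in parallel, and that the downlink takes no time. If one packet of Theorem~\ref{thm:upper} takes $\Delta$ seconds, including its overhead, then accuracy $\epsilon$ is reached in $k_\epsilon\Delta$ seconds. In the other direction, dividing the bound of Theorem~\ref{thm:lower} by the total rate gives the following.

\begin{corollary}
If each uplink carries at most $R$ bits per second, then every protocol as in Theorem~\ref{thm:lower} needs at least $c_0\,dM\log(KD/\epsilon)/R$ seconds in the worst case.
\end{corollary}

\section{Conclusions}

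In the regime of Corollary~\ref{cor:main}, the worst-case bit complexity of linearly convergent algorithms grows like $Nd/(1-\sigma)$ and levels off at $Ndn^2$, up to logarithmic factors. It remains open whether the same lower bound holds when $K$ is a constant, when the map contracts all pairs of points, or when $A$ is public and the workers cannot pool their data.

\appendices

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Put $h=1-\sigma$. A round has a public point $x\in\X$ and a tolerance $\nu$. The workers round $C(x)$ to a vector $q\in(\nu/L_A)\Z^{Nd}$, and the master computes $x'=A(q,x)\in\X$. Then
\begin{equation}\label{eq:inexact}
\|x'-x^\star\|\le\sigma\|x-x^\star\|+\nu.
\end{equation}
In both schemes below, the previous tolerance and the distance to the previous point are $O(\nu/h^4)$. In the first round the previous point is $x^0$, where $C=0$. So, given the previous $q$, each coordinate of $q$ has $O(K/h^4)$ possible values. The master names points of public $\nu$-nets of subsets of balls of radius $r$. By comparing volumes, such nets can be chosen with at most $(1+2r/\nu)^n$ points. These two facts give the stated message lengths.

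\emph{First scheme.} Suppose that $\|x-x^\star\|\le r$, and take $\nu=hr/4$. The next point is a point within $\nu$ of $x'$ in a net of $\X\cap B(x,3r)$. By~\eqref{eq:inexact} it is within $(1-h/2)r$ of $x^\star$. This gives the first term of $k_\epsilon$.

\emph{Second scheme.} We use the following case of~\cite{Greenberg}.

\begin{lemma}\label{lem:center}
Let $o\in\X$, and let $S\subseteq\X\cap B(o,r)$ be finite and nonempty. Say that $x'$ beats $x$ if $\|x'-y\|<\|x-y\|$ for more than $n|S|/(n+1)$ points $y\in S$. Then some $\bar x\in\X\cap B(o,2r)$ is beaten by no point of $\X$.
\end{lemma}
\begin{proof}
Suppose that each point of $W=\X\cap B(o,3r)$ is beaten by a point of $W$. The set beaten by a given point is open, so finitely many points $x_i$ suffice. Take a partition of unity $(\beta_i)$ subordinate to the sets that they beat. By Brouwer's theorem, $x\mapsto\sum_i\beta_i(x)x_i$ has a fixed point $x$. By Carath\'eodory's theorem, $x$ is a convex combination of at most $n+1$ points that beat it. Some $y\in S$ is strictly closer to each of these points than to $x$. This contradicts the convexity of the norm.

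So some $\bar x\in W$ is unbeaten in $W$. It lies in $B(o,2r)$, since otherwise $o$ would beat it. If $x'\in\X$ beat $\bar x$, then so would the points of the segment $(\bar x,x']$ near $\bar x$, which lie in $W$.
\end{proof}

A phase starts from a public point $o$ with $\|o-x^\star\|\le r$. Take $\nu=h^3r/20$, and let $S$ be a $\nu$-net of $\X\cap B(o,r)$. While $S$ is nonempty, the master takes $\bar x$ from Lemma~\ref{lem:center} and runs a round at a net point $x$ of $\X\cap B(o,2r)$ within $\nu$ of $\bar x$. It keeps only those $y\in S$ with $\|x'-y\|<\|\bar x-y\|$. The phase ends after $O(n^2\log(2/h))$ rounds.

In some round a point $y$ with $\|y-x^\star\|\le\nu$ is removed. In that round
\[
\|x-x^\star\|-2\nu\le\|\bar x-y\|\le\|x'-y\|\le\sigma\|x-x^\star\|+2\nu.
\]
Hence $\|x-x^\star\|\le4\nu/h$ and $\|x'-x\|\le9\nu/h$. As the next $o$, the master names the point $x$ of the phase that has the least $\|x'-x\|$. By~\eqref{eq:inexact} this point satisfies $h\|x-x^\star\|\le\|x'-x\|+\nu\le10\nu/h$, so it is within $hr/2$ of $x^\star$. Thus $\lceil\log(D/\epsilon)/\log(2/h)\rceil$ phases suffice, which gives the second term. \hfill$\square$

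\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Put $m=2\lfloor\sqrt M/32\rfloor$, $\ell=\lceil30000\ln m\rceil$, $n_0=m+\ell$ and $G=\lfloor Nd/2\rfloor$. We take $M_0$ large, so that $m$ is large and
\[
61m^2\le\frac1{1-\sigma},\qquad n_0\le2m\le\frac n8,\qquad G\ge4n_0.
\]
The state space is $\X=\R^{n_0}$, with points $x=(w,z)\in\R^m\times\R^\ell$.

\subsection{The Norm}

By Hoeffding's inequality and a union bound, there are $v_1,\dots,v_{m^3}\in\{\pm1\}^\ell$ with $|\langle v_k,v_{k'}\rangle|\le\ell/50$ for $k\ne k'$. Let $\Phi_k$ be the set of functionals
\[
\phi(z)=\frac{\langle v_k,z\rangle}\ell+\frac{v_{k,i}z_i-v_{k,j}z_j}4,\qquad 1\le i,j\le\ell.
\]
They satisfy $\phi(v_k)=1$, $|\phi(v_{k'})|\le0.52$ for $k'\ne k$, and $|\phi(z)|\le\frac32\|z\|_\infty$. Let $\bar w$ be the mean of the entries of $w$, and define
\[
\|x\|=\max\Big\{\tfrac12\|x\|_\infty,\ \max_{k,\,\phi\in\Phi_k,\,i}|\phi(z)+w_i-\bar w|\Big\}.
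\]
Then $\frac12\|x\|_\infty\le\|x\|\le4\|x\|_\infty$. Put $\Gamma_k(z)=\min_{\phi\in\Phi_k}\phi(z)$.

\begin{lemma}\label{lem:few}
For each $z$, fewer than $50$ indices $k$ have $\Gamma_k(z)>0$.
\end{lemma}
\begin{proof}
If $\Gamma_k(z)>0$, the mean of the numbers $v_{k,i}z_i$ exceeds a quarter of their range. Hence it exceeds $\|z\|_\infty/5$. The sum $v$ of $50$ such vectors $v_k$ would satisfy $\langle v,z\rangle>10\ell\|z\|_\infty$ and $\|v\|_2^2\le99\ell$. This contradicts the Cauchy--Schwarz inequality.
\end{proof}

\subsection{A Search Problem}

The next problem reveals a hidden permutation one prefix at a time, in the spirit of~\cite{Afshani}. A \emph{puzzle} consists of independent random data: a uniform permutation $\pi$ of $\{1,\dots,m\}$, a uniform index $k\le m^3$, and thresholds $\theta^\tau_i$ for $\tau\le m/2$ and $i\le m$. Each threshold is the minimum of $1$ and an exponential variable of mean $1/m$. The \emph{solution} is the integer point
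\[
y=(y_1,\dots,y_m,\,10m\,v_k),\qquad y_{\pi_\tau}=m+1-2\tau.
\]

Given $x=(w,z)$, replace each $w_i$ by $\min\{w_i,\min_jw_j+2m\}$, and then subtract the mean. Call the result $\hat w$. Let $i_\tau(x)$ be the least index $i\notin\{\pi_1,\dots,\pi_{\tau-1}\}$ that maximizes $\hat w_i-\theta^\tau_i$.

Call $x$ \emph{regular} if $\Gamma_k(z)\le1/(4m)$ and $i_\tau(x)\ne\pi_\tau$ for some $\tau\le m/2$. Its \emph{label} is $i_\tau(x)$ for the first such $\tau$. For any $x$ and any $i\le m$, let $\move(x,i)=(w^+,0)$, where $w^+$ is obtained from $\hat w$ by adding $1/m$ to every entry and subtracting $1$ from entry $i$. The function $\move$ does not depend on the puzzle.

\begin{lemma}\label{lem:progress}
If $x$ is regular with label $i$, then $\|x-y\|\ge9m$ and
\[
\|\move(x,i)-y\|\le\min\Big\{14m,\ \|x-y\|-\frac3{4m}\Big\}.
\]
\end{lemma}
\begin{proof}
Let $\rho(w)=\max_{j\le m}(y_j-w_j+\bar w)$. This is nonnegative, since $y_1+\dots+y_m=0$. The functional that attains $\Gamma_k(z)$ shows that
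\begin{equation}\label{eq:dist}
\|x-y\|\ge10m+\rho(w)-1/(4m).
\end{equation}
The $y_j$ have range less than $2m$, so the clipping of $w$ does not change $\max_j(y_j-w_j)$. It does not increase the mean either. Hence $\rho(\hat w)\le\rho(w)$.

Let $i=i_\tau(x)\ne\pi_\tau$. Then $i$ comes after $\pi_\tau$ in $\pi$, so $y_i\le y_{\pi_\tau}-2$. Also $\hat w_i\ge\hat w_{\pi_\tau}-1$. Thus $y_i-\hat w_i\le\rho(\hat w)-1$, which gives $\rho(w^+)\le\rho(w)-1/m$.

We have $|y_j-w^+_j|\le4m$ for all $j$. So the terms of the norm of $y-(w^+,0)$ that do not come from $\Phi_k$ are at most $9.2m$. Therefore this norm equals $10m+\rho(w^+)\le14m$. Now compare with~\eqref{eq:dist}.
\end{proof}

A \emph{probe} at $x$ returns, for every $x'$ with $\|x'-x\|_\infty\le m^{-5}$, the label of $x'$ if $x'$ is regular, and $y$ otherwise.

\begin{lemma}\label{lem:probe}
Given $J$ independent puzzles, an algorithm with at most $Jm^2/1000$ probes in total finds all $J$ indices $k$ with probability at most $1/10$.
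\end{lemma}
\begin{proof}
We first show that for one puzzle, $m^2/500$ probes succeed with probability at most $1/20$. We may use the untruncated exponentials, at the price of $m^2e^{-m}$ in probability.

We answer the probes by a process that never looks at $k$. In stage $\tau$ it knows $\pi_{\tau'}$ and $\theta^{\tau'}$ for all $\tau'<\tau$. The indices outside $\{\pi_1,\dots,\pi_{\tau-1}\}$ start the stage unexposed. On a probe at $x$, the process \emph{exposes} the unexposed index $i$ with the largest $\hat w_i-\theta^\tau_i$, together with $\theta^\tau_i$. There are three cases.
\begin{itemize}
\item If $i=\pi_\tau$, the stage ends, and the same probe is passed to the next stage. If $\tau=m/2$, the process halts.
\item If $i\ne\pi_\tau$ and some unexposed $j$ has $\hat w_j-\theta^\tau_j\ge\hat w_i-\theta^\tau_i-2m^{-5}$, the process halts with a \emph{tie}.
\item Otherwise $i_\tau(x')$ is an exposed index for every $x'$ in the probed ball, because the differences $\hat w_i-\hat w_j$ are $2$-Lipschitz in $\|\cdot\|_\infty$. So $i_\tau(x')\ne\pi_\tau$, and the process computes all labels from what it knows.
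\end{itemize}
An answer given in the third case is correct unless $\Gamma_k(z)>0$ at the centre of the probe, because $\frac32m^{-5}\le1/(4m)$. By Lemma~\ref{lem:few}, the probability that this ever happens, or that the final guess made with these answers equals $k$, is at most $(50m^2+1)/m^3$.

After each exposure, conditionally on the past, the unexposed thresholds of the stage are independent exponentials, each conditioned to exceed a known bound. The absence of a tie only raises these bounds. By the memoryless property, a tie occurs at a given probe with probability at most $m\cdot m\cdot2m^{-5}$. So ties contribute at most $2/m$.

Call a stage \emph{short} if it ends within $\lceil m/100\rceil$ exposures. At the start of the stage, $\pi_\tau$ is uniform among at least $m/2$ indices and is independent of $\theta^\tau$. So the stage is short with probability at most $1/45$. A completed stage that is not short uses up at least $m/100$ probes. Completing all stages therefore requires at least $m/2-m/5$ short ones. By Markov's inequality this has probability at most $1/27$. For large $m$, the four contributions sum to at most $1/20$.

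Now take $J$ puzzles. The other puzzles can be simulated, so each puzzle is solved with at most $m^2/500$ probes to it with probability at most $1/20$. Success requires this for at least $J/2$ puzzles. Markov's inequality completes the proof.
\end{proof}

\subsection{Lipschitz Encryption of One Puzzle}

Let $u$ be the largest power of two with $u^{264}\le K$. By~\eqref{eq:regime}, $u\ge Nd+\log(D/\epsilon)$. Put $s=u^{240}$.

\emph{Grids.} For a side length $\delta$ and $g=1,\dots,G$, let grid $g$ have the walls $\{x:x_i\in\delta(\Z+g/(G+1))\}$, $i\le n_0$. Let $\omega=\delta/(10G)$. The \emph{depth} of $x$ in a grid is its $\|\cdot\|_\infty$-distance to the walls. We call $x$ \emph{deep} in its cell if the depth is at least $4\omega$.

Parallel walls of different grids are at least $8\omega$ apart. So each coordinate of $x$ spoils at most one grid, and $x$ is deep in at least $G-n_0$ grids. If $1/\delta$ is an integer, then integer points have depth at least $8\omega$ in all grids. We use $G$ \emph{coarse} grids with $\delta_1=u^{-18}$ and $G$ \emph{fine} grids with $\delta_2=u^{-20}$. The corresponding values of $\omega$ satisfy $\omega_1\ge\delta_2$ and $\omega_2\ge u^{-22}$.

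Let $\mathcal B=\{x:\|x\|_\infty\le60m+\frac12\}$. The set $\Q$ consists of the fine cells that meet $\mathcal B$. The set $\J$ consists of the coarse cells within $\|\cdot\|_\infty$-distance $1$ of $\mathcal B$. The window $V_q$ consists of the coarse cells in which the centre $x_q$ of $q$ is deep. Thus $|V_q|\ge G/2$, and the centres of adjacent cells are within $\delta_1$ of each other in $\|\cdot\|_\infty$.

\emph{Plaintext.} Fix a prime $P$ with $\max\{G,20m\}<P<s-m$. Regard $y$ as the coefficient vector of a polynomial of degree less than $n_0$ over $\Z_P$. If $x_q$ is regular, let $T_q$ be its label. Otherwise let $T_q$ be $m+1$ plus the value of this polynomial at $g$, where $g$ is the grid of $q$. Any $n_0$ such values from different grids determine $y$.

\emph{Messages.} For any $X=(\alpha,e)$, define a map $c$ with one coordinate for each of the $2G$ grids, padded with zeros to dimension $Nd$. Its value at $x$ is the symbol of the cell containing $x$, multiplied by the \emph{weight} $\min\{1,\text{depth}/\omega\}$. The symbol is taken from $\alpha$ for a coarse grid and from $e$ for a fine grid, and is read as an integer in $[0,s)$. Cells outside $\J\cup\Q$ have weight $0$. The map $c$ is $(s/\omega_2)$-Lipschitz in $\|\cdot\|_\infty$.

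\emph{Updates.} Given the tables $H$ and any $X$, decrypt by $T=e-H(\alpha)$. Put $a(x')=0$ for $x'\notin\mathcal B$. For $x'\in\mathcal B$, list the fine cells in which $x'$ is deep.
\begin{itemize}
\item If some listed $q$ has $T_q\in\{1,\dots,m\}$, put $a(x')=\move(x_q,T_q)$ for the first such $q$.
\item Otherwise interpolate a polynomial from the first $n_0$ listed cells. Let $a(x')$ be the integer vector in $[-10m,10m]^{n_0}$ that represents it, or $0$ if there is none.
\end{itemize}
Let $f(x)$ be the average of $a$ over $x+[-\omega_2,\omega_2]^{n_0}$. Then $\|f\|_\infty\le10m$, and $f$ is Lipschitz with a constant that does not depend on $X$. For every $X$ we have the following two properties.
\begin{itemize}
\item[(P1)] The maps $c$ and $f$ vanish for $\|x\|_\infty\ge61m$. Within $\omega_2$ of an integer point of $\mathcal B$ they are constant, and all $2G$ weights equal $1$.
\item[(P2)] The value $f(x)$ is determined by $x$, $H$ and the symbols that have weight $1$ at $x$.
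\end{itemize}
For (P2), let $q$ be a cell that is listed at some point of the averaging cube. Then $x$ lies in $q$ with depth at least $3\omega_2$. Hence $x$ also lies in each cell of $V_q$, with depth at least $3\omega_1$.

If $T$ is the plaintext of a puzzle, we have a third property.
\begin{itemize}
\item[(P3)] If $\|x-y\|\le m$, then $f(x)=y$. Otherwise $\|f(x)-y\|\le\min\{14m,\|x-y\|-\frac1{2m}\}$.
\end{itemize}
In the first case no listed cell has a regular centre, by Lemma~\ref{lem:progress}, so every averaged value is $y$. In the second case it suffices, by convexity, to check each averaged value. The value $y$ satisfies the bound. A value $\move(x_q,T_q)$ satisfies it by Lemma~\ref{lem:progress}, as $\|x-x_q\|\le1/(4m)$. The value $0$ from outside $\mathcal B$ satisfies it because then $\|x-y\|\ge25m$, while $\|y\|\le11m$.

\subsection{Nesting the Puzzles}

Rescaling the states and the messages preserves $L_AL_C$. So we may assume that $D=300m$, and we only need to bound the product of the two constants. Put
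\[
\lambda=u^{-241},\qquad J=1+\Big\lfloor\frac{\log(D/(100\epsilon))}{\log(1/\lambda)}\Big\rfloor\le u.
\]
Take $J$ independent encrypted puzzles, with maps $c^j,f^j$ and solutions $y^j$ for $0\le j<J$. From now on $X$ and $H$ refer to all of them. Set $C^J=0$ and
\[
C^j(x)=c^j(x)+\lambda\sum_{p\in\Z^{n_0}\cap\mathcal B}C^{j+1}\Big(\frac{x-p}\lambda\Big).
\]
Define $F^j$ from the $f^j$ in the same way, and put $C=C^0$ and $F=F^0$.

By (P1), the term of $p$ is supported within $\omega_2$ of $p$, where $c^j$ and $f^j$ are constant. So nesting does not increase the Lipschitz constants, and we may take $L_C=2s/\omega_2$. The entries of $C^j$ lie in $[0,2s]$, and $\|F^j\|_\infty\le11m$.

\emph{The update rule.} Fix $H$ and $x$, and let $\Delta$ denote the difference between two choices of $X$. We claim that
\begin{equation}\label{eq:decode}
\|\Delta F^j(x)\|_\infty\le44m\,\|\Delta C^j(x)\|_\infty.
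\end{equation}
Use downward induction on $j$. If some level-$j$ symbol of weight $1$ differs, then $\|\Delta C^j(x)\|_\infty\ge1-2\lambda s\ge\frac12$, and~\eqref{eq:decode} holds. Otherwise $\Delta f^j(x)=0$ by (P2). If $x$ is within $\omega_2$ of an integer point of $\mathcal B$, then also $\Delta c^j(x)=0$, and the induction hypothesis applies. If it is not, the deeper terms vanish.

By~\eqref{eq:decode}, the formula $A(C(x),x)=F(x)$ defines $A$ consistently on the pairs $(C(x),x)$ that arise from all $x$ and $X$. Since $C$ and $F$ are uniformly Lipschitz, there is $L'$ such that $A$ is $1$-Lipschitz on these pairs, from the metric $44m\|c-c'\|_\infty+L'\|x-x'\|_\infty$ to $\|\cdot\|_\infty$. A real-valued Lipschitz function on a subset of a metric space extends with the same constant~\cite{McShane}. Extend each coordinate of $A$ in this way. The resulting map depends only on $H$, is Lipschitz in both arguments, and has $L_A=176m$. Hence $L_AL_C\le u^{264}\le K$.

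\emph{Linear convergence.} Let $x^\star_J=0$ and $x^\star_j=y^j+\lambda x^\star_{j+1}$, so that $\|x_j^\star\|_\infty\le11m$. We show by downward induction that
\begin{equation}\label{eq:contract}
\|F^j(x)-x^\star_j\|\le\Big(1-\frac1{61m^2}\Big)\|x-x^\star_j\|.
\end{equation}
If $\|x-y^j\|_\infty\le\frac12$, then $F^j(x)=y^j+\lambda F^{j+1}((x-y^j)/\lambda)$, and the induction hypothesis applies. For all other $x$ we use
\begin{align*}
\|F^j(x)-x^\star_j\|&\le\|f^j(x)-y^j\|+88\lambda m,\\
\|x-x^\star_j\|&\ge\|x-y^j\|-44\lambda m.
\end{align*}
If $\frac14\le\|x-y^j\|\le m$, then by (P3) the ratio of the two left sides is at most $\frac12$. If $\|x-y^j\|>m$, then by (P3) the first is at most $15m$, and the second exceeds it by at least $1/(4m)$. This proves~\eqref{eq:contract}.

Put $x^\star=x^\star_0$ and $x^0=(62m,0,\dots,0)$. Then $C(x^0)=0$ and $\|x^0-x^\star\|\le D$. So every outcome of the construction is an admissible $\sigma$-linear pair.

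\subsection{Applying Theorem~\ref{thm:lift}}

Let $Y$ be the list of the $J$ hidden indices $k$. Consider two outcomes with different $Y$, and let $j$ be the first level at which their solutions differ. If $j=J-1$, their fixed points differ by at least $20m\lambda^{J-1}$ in $\|\cdot\|_\infty$. If $j<J-1$, they differ by at least $\lambda^j(1-22\lambda m)$, which is larger. Since $\epsilon\le3m\lambda^{J-1}$, a successful output determines $Y$.

Take the disjoint union of the $J$ systems, and put
\[
b=6G\log u,\qquad t=\lfloor Jm^2/3000\rfloor.
\]
Then $b\le u^2$, $t\le u^3$, and $s^{|V_q|}\ge u^{120G}=2^{20b}$. Each grid contributes at most $u^{22n_0}$ cells, so
\[
(|\J|+|\Q|)\log s\le u^{22n_0+4}\le2^b.
\]

Suppose that a protocol has at most $tb$ uplink bits, and fix its coins. Given the transcript so far, an uplink bit is a function of $X$. Let $\F$ be the family of all these functions. Since $K<(2u)^{264}$,
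\[
\log|\F|\le K^{Nd/100}+tb+1\le u^{6G}=2^b.
\]
The downlink bits and the output are functions of $H$ and the transcript. So the master is a receiver in the sense of Theorem~\ref{thm:lift}.

A query in that theorem stays in one level, and it covers cells whose centres are within $10^7bt^3\delta_1\le m^{-5}$ of one point. One probe therefore answers it. By Lemma~\ref{lem:probe}, the protocol succeeds on our random pair with probability at most $1/10+1/9<1/4$. This holds for every value of the coins. Finally, $J\log u=\Omega(\log(KD/\epsilon))$, so $tb=\Omega(Nd\,M\log(KD/\epsilon))$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:lift}}\label{app:lift}

The proof adapts the density-restoring partition of~\cite{GPW}. We add a small charge for enlarging a set of keys, which controls the overlap between windows. We also boost second moments by a concentration inequality, a device used in~\cite{Frieze}. The notation of this appendix is independent of Appendix~\ref{app:lower}.

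\subsection{Preliminaries}

Let $\Omega=\Z_s^\J\times\Z_s^\Q$, so that $|\Omega|\le2^{2^b}$. For a function $f$ on $\Omega$, the expressions $\E f$ and $\E[f\mid\cdot\,]$ refer to a uniform point $X\in\Omega$. For $I\subseteq\J$ put
\begin{gather*}
X_I=\big(\alpha_I,(e_q)_{V_q\subseteq I}\big),\qquad Z(I)=\{q:V_q\cap I\ne\emptyset\},\\
I^+=I\cup\bigcup_{q\in Z(I)}V_q.
\end{gather*}
We write $I[j]$ for any set of the form $(I\cup V_{q_1}\cup\dots\cup V_{q_j})^+$ with $j\ge0$. A function $f:\Omega\to[0,1]$ is \emph{$\nu$-dense over $I$} if
\[
\E[f\mid X_{I[j]}]\le\nu2^{bj}
\]
everywhere, for all these sets. For $I=\emptyset$ we just say \emph{$\nu$-dense}; this implies $\E f\le\nu$. Fix
\[
\zeta=\frac1{600t}\ge2^{-2b},\qquad\gamma=\frac{\zeta^2}4,\qquad\eta=2^{-17b}.
\]

\begin{lemma}\label{lem:second}
Let $f$ be $\nu$-dense over $I$. Let $\alpha,\alpha'$ be uniform keys that are equal on $I$ and independent elsewhere, and let $H$ be uniform. Let $\mathcal C$ be the event that the keys agree on some window disjoint from $I$. Then $\Pi=f(\alpha,H(\alpha))\,f(\alpha',H(\alpha'))$ satisfies
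\[
\E[\Pi\one_{\mathcal C^c}]\le\nu\,\E f,\qquad\E[\Pi\one_{\mathcal C}]\le\eta\nu\,\E f.
\]
\end{lemma}
\begin{proof}
Among the windows disjoint from $I$ on which the keys agree, choose a maximal disjoint family $V_{q_1},\dots,V_{q_j}$. Let $I'=I[j]$ be the corresponding set. By maximality, every window on which the keys agree lies in $I'$. Given the keys, $H(\alpha)$ and $H(\alpha')$ are uniform, subject to being equal at the cells on whose windows the keys agree.

So a fixed family contributes to $\E\Pi$ at most
\[
\E\big[\one\{\alpha=\alpha'\text{ on }V_{q_1}\cup\dots\cup V_{q_j}\}\,f(\alpha,e)\,f(\alpha',e')\big],
\]
where $e,e'$ are uniform, subject to $e_q=e'_q$ whenever $V_q\subseteq I'$ and $\alpha_{V_q}=\alpha'_{V_q}$. Given $(\alpha,e)$ and $(\alpha',e')_{I'}$, the rest of $(\alpha',e')$ is uniform. Hence the last factor can be replaced by $\nu2^{bj}$. The point $(\alpha,e)$ is uniform, and given it, the indicator has mean at most $2^{-20bj}$. The contribution is thus at most $2^{-19bj}\nu\,\E f$. There are at most $2^{bj}$ families of size $j$, and $\mathcal C$ is the event $j\ge1$.
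\end{proof}

Put $R_H(f)=\E_\alpha f(\alpha,H(\alpha))$. The \emph{load} of the table entry $(q,a)$ is
\[
\Lambda_{q,a}(H)=\E_\alpha\big[\one\{\alpha_{V_q}=a\}\,f(\alpha,H(\alpha))\big].
\]
Let $\Lambda(H,H')$ be the sum of $\Lambda_{q,a}(H)$ over the entries at which $H$ and $H'$ differ.

\begin{lemma}\label{lem:boost}
Let $f$ be $\nu$-dense and let $0\le g\le f$. Let $\Psi$ and $W\ge0$ be functions of the tables such that $\E_HW\le3\zeta\nu$ and, for all $H,H'$,
\[
\Psi(H')\ge R_H(g)-W(H)-\Lambda(H,H').
\]
Then $\Psi\ge\E g-14\zeta\nu$, except with probability $\delta_*=2\exp(-2^{12b-5})$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:second} with $I=\emptyset$. Outside $\mathcal C$ the two ciphertexts are independent, so $R_H(g)$ has mean $\E g$ and variance at most $\eta\nu^2$. Also $\E_H\sum\Lambda_{q,a}^2\le|\Q|\eta\nu^2\le2^{-16b}\nu^2$. By the inequalities of Chebyshev and Markov, with probability at least $1/2$ we have
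\[
R_H(g)\ge\E g-\zeta\nu,\quad W\le12\zeta\nu,\quad\sum\Lambda_{q,a}^2\le2^{3-16b}\nu^2.
\]
Let $\mathcal S=\{\Psi<\E g-14\zeta\nu\}$. For each such $H$ and every $H'\in\mathcal S$, we get $\Lambda(H,H')>\zeta\nu$.

Talagrand's inequality~\cite{Talagrand} for product measures states that $\Pr(\mathcal S)\Pr(d_T(H,\mathcal S)\ge r)\le\exp(-r^2/4)$, where
\[
d_T(H,\mathcal S)=\sup_{\beta\ge0,\ \|\beta\|_2\le1}\ \min_{H'\in\mathcal S}\ \sum_{i:H_i\ne H_i'}\beta_i.
\]
Taking $\beta$ proportional to the loads, we may use $r^2=\zeta^22^{16b-3}\ge2^{12b-3}$. This gives $\Pr(\mathcal S)\le\delta_*$.
\end{proof}

\subsection{The Induction Statement}

We build sets of key positions from $\emptyset$ by two kinds of steps. Adding a window costs $b$. Replacing $I$ by $I^+$ costs $\gamma$. Let $\cost(I)$ be the least cost of building $I$.

An \emph{explorer} takes such steps adaptively, sees $T$ on $Z(I)$ for its current set $I$, and finally guesses $Y$. Let $\Err(B)$ be the least error probability of an explorer with budget $B$. Define
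\begin{gather*}
B_r(\nu)=3br+\log(2/\nu),\qquad\delta_r=2^{2\cdot4^b(r+1)}\delta_*,\\
\zeta_0=15\zeta,\qquad\zeta_r=2^\gamma\zeta_{r-1}+15\zeta.
\end{gather*}

\begin{lemma}\label{lem:induction}
Consider any system, law of $(T,Y)$ and family $\F$ that satisfy the hypotheses of Theorem~\ref{thm:lift}. Let $f$ be $\nu$-dense, where $0<\nu\le2$, and let $r\ge0$. For all but a fraction $\delta_r$ of the tables $H$, every strategy with $rb$ questions satisfies
\[
\E_{T,Y,\alpha}\big[f(X)\one\{\textup{guess}\ne Y\}\big]\ge\Err(B_r(\nu))\,\E f-\zeta_r\nu,
\]
where $X=(\alpha,T+H(\alpha))$.
\end{lemma}

The theorem follows by taking $f=1$, $\nu=1$ and $r=t$. Indeed, $\zeta_t\le60\zeta t=1/10$ and $\delta_t\le1/100$. So the receiver errs with probability at least $\Err(3bt+1)-1/9$. An explorer with this budget adds at most $3t$ windows. Every cell that it sees is within distance $1+(3bt+1)/\gamma\le10^7bt^3$ of the cell of an added window. Hence $3t$ queries simulate it.

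\subsection{Proof of Lemma~\ref{lem:induction}}

For fixed $T$, the shifted tables $T_q+H_q$ are again uniform. We may therefore set $T=0$ whenever we estimate a probability over $H$ for one fixed $T$.

Let $r=0$, so that the guess is constant. We have $R_{H'}(f)\ge R_H(f)-\Lambda(H,H')$. Apply Lemma~\ref{lem:boost} with $g=f$ and $W=0$, and take a union bound over $T$. Except for a fraction $\delta_0$ of the tables, $\E_\alpha f(X)\ge\E f-14\zeta\nu$ for all $T$. This proves the case $r=0$.

Let $r\ge1$. The first $b$ questions form one of at most $|\F|^{2^b}\le2^{4^b}$ decision trees. Fix the tree.

\emph{Step 1: cutting $f$ into pieces.} For each of the at most $2^b$ leaves, let $g$ be $f$ times the indicator of that leaf. While $\E g>\zeta\nu2^{-b}$, do the following. Choose a buildable set $I$ and a value $\xi$ that maximize
\[
2^{-\cost(I)}\,\E[g\mid X_I=\xi].
\]
Record a piece $c$ with $I_c=I$, $\xi_c=\xi$, $\nu_c=\E[g\mid X_I=\xi]$ and $f_c=g\one\{X_I=\xi\}$. Then replace $g$ by $g-f_c$.

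The pieces depend on neither $H$ nor $T$. Their supports are nonempty and disjoint, so there are at most $|\Omega|$ of them. Moreover,
\begin{equation}\label{eq:mass}
\sum_cf_c\le f,\qquad\sum_c\E f_c\ge\E f-\zeta\nu.
\end{equation}
Comparing the maximizer with $I=\emptyset$ gives
\begin{equation}\label{eq:gain}
2^{\cost(I_c)-3b}\,\nu\le\nu_c\le1.
\end{equation}
If $I'$ is built from $I_c$ by steps of total cost $B'$, then comparing the maximizer with $I'$ gives
\begin{equation}\label{eq:max}
\E[f_c\mid X_{I'}]\le2^{B'}\nu_c.
\end{equation}

\emph{Step 2: the induction hypothesis.} Fix a piece, and write $I=I_c$ and $Z=Z(I)$. Its \emph{child system} has the key positions $\J\setminus I$ and the cells $\Q\setminus Z$, whose windows are unchanged.

Given $T_Z$ and $H_Z$, substitute into $f_c$ the key part of $\xi_c$ for $\alpha_I$, and substitute~\eqref{eq:cipher} for $e_q$ when $q\in Z$. This gives a function $f'_c$ on the child system. Make the same substitution in the members of $\F$, and condition the law of $(T,Y)$ on $T_Z$.

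The function $f'_c$ is $2^\gamma\nu_c$-dense. To see this, take a set $\emptyset[j]$ of the child system, and let $I'=I[j]$ be formed in the original system from the same $j$ windows. Then $I'$ contains that set and also $I^+$. Condition further on all keys in $I'$ and on all ciphertexts of the child system whose windows lie in $I'$. This determines $e_Z$. The result is thus a value of $\E[f_c\mid X_{I'}]$, which is at most $2^{\gamma+bj}\nu_c$ by~\eqref{eq:max}.

Let $\psi_c(T_Z)\in[0,1]$ be the least error of an explorer of the child system with budget $B_{r-1}(2^\gamma\nu_c)$. An explorer of the original system can first build $I$ and then copy the steps of that explorer, always seeing at least as much. By~\eqref{eq:gain} its total cost is at most $B_r(\nu)$. Hence
\begin{equation}\label{eq:bellman}
\E_T\psi_c\ge\Err(B_r(\nu)).
\end{equation}

The tables of the child system are independent of $H_Z$. So the induction hypothesis applies to each piece and each value of $T_Z$, with failure probability at most $\delta_{r-1}$. Suppose that it never fails. On the support of a piece, the first $b$ answers are fixed. So, for every strategy that starts with our tree, the left side in Lemma~\ref{lem:induction} is at least $\E_T\Psi_T(H)$, where
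\[
\Psi_T(H)=\sum_cs^{-|I_c|}\big(\psi_c\,\E f'_c-\zeta_{r-1}2^\gamma\nu_c\big)_+.
\]

\emph{Step 3: three estimates of the mass of a piece.} Fix $T$. Then the $\psi_c$ are fixed numbers, and we shift the tables so that $T=0$. An \emph{atom} is a pair $(c,a)$ with $a\in\Z_s^{I^+}$, where $I=I_c$. Let $\chi$ be the indicator of the event $(\alpha,H(\alpha))_I=\xi_c$ for $\alpha_{I^+}=a$; it depends only on $a$ and $H_Z$. Define
\begin{align*}
U_{c,a}&=s^{-|I^+|}\,\nu_c\,\chi,\\
S_{c,a}&=s^{-|I^+|}\,\E\big[f_c\mid\alpha_{I^+}=a,\ e_Z=H_Z(a)\big],\\
L_{c,a}&=\E_\alpha\big[\one\{\alpha_{I^+}=a\}\,f_c(\alpha,H(\alpha))\big].
\end{align*}
Then $\sum_aS_{c,a}=s^{-|I|}\E f'_c$, and $\sum_aU_{c,a}$ is either $0$ or $s^{-|I|}\nu_c$. Also $S_{c,a}=\E_H[L_{c,a}\mid H_Z]$.

Let $a$ and $H$ be uniform, and put $L=s^{|I^+|}L_{c,a}$. Then $L=L\chi$ and $\E L=\E f_c=\nu_c\E\chi$. By~\eqref{eq:max}, $f_c$ is $4^\gamma\nu_c$-dense over $I^+$. Lemma~\ref{lem:second} gives
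\[
\E L^2\le4^\gamma(1+\eta)\,\nu_c\E f_c\le(1+\zeta^2)\,\nu_c\E f_c.
\]
Hence $\E(L-\nu_c\chi)^2\le\zeta^2\nu_c\E f_c$. The difference vanishes when $\chi=0$, so the Cauchy--Schwarz inequality yields
\[
\sum_a\E_H|L_{c,a}-U_{c,a}|=\E|L-\nu_c\chi|\le\zeta\,\E f_c.
\]
By Jensen's inequality the same bound holds with $S_{c,a}$ in place of $L_{c,a}$. Therefore
\[
W=\sum_{c,a}\big(|U_{c,a}-S_{c,a}|+2|U_{c,a}-L_{c,a}|\big)
\]
satisfies $\E_HW\le3\zeta\nu$.

\emph{Step 4: a lower bound for $\Psi_T$.} Put $\varphi_c=(\psi_c-2^\gamma\zeta_{r-1})_+$ and $g=\sum_c\varphi_cf_c\le f$. Take any tables $H$ and $H'$. In $\Psi_T(H')$, keep only the pieces with $\varphi_c>0$ and $\sum_aU_{c,a}(H)\ne0$. Since $\psi_c\le1$, this gives
\[
\Psi_T(H')\ge\sum_{c,a}\Big(\varphi_cU_{c,a}(H)-\big(U_{c,a}(H)-S_{c,a}(H')\big)_+\Big).
\]
Call an atom \emph{hit} if $H$ and $H'$ differ at an entry $(q,a_{V_q})$ with $q\in Z(I_c)$. An atom that is not hit has $S_{c,a}(H')=S_{c,a}(H)$. For an atom that is hit, the subtracted term is at most $|U_{c,a}-L_{c,a}|+L_{c,a}$, evaluated at $H$.

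By~\eqref{eq:mass}, the sum of $L_{c,a}(H)$ over the atoms that are hit is at most $\Lambda(H,H')$. Finally, $\sum_{c,a}\varphi_cL_{c,a}(H)=R_H(g)$. Together these facts give
\[
\Psi_T(H')\ge R_H(g)-W(H)-\Lambda(H,H').
\]
By Lemma~\ref{lem:boost}, except with probability $\delta_*$,
\[
\Psi_T\ge\E g-14\zeta\nu\ge\sum_c\psi_c\,\E f_c-(2^\gamma\zeta_{r-1}+14\zeta)\,\nu.
\]

\emph{Step 5: conclusion.} If the last bound holds for every $T$, average it over $T$ and use~\eqref{eq:mass} and~\eqref{eq:bellman}. This gives the inequality of Lemma~\ref{lem:induction}. A union bound over the trees, the plaintexts and the pieces shows that the exceptional tables have probability at most
\[
2^{4^b}\,2^{2^b}\big(2^{2^b}\delta_{r-1}+\delta_*\big)\le\delta_r.
\]
This completes the induction, and the proof of Theorem~\ref{thm:lift}. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{yao} A.~C.-C. Yao, ``Some complexity questions related to distributive computing,'' in \emph{Proc. STOC}, 1979.

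\bibitem{TL} J.~N. Tsitsiklis and Z.-Q. Luo, ``Communication complexity of convex optimization,'' \emph{J. Complexity}, vol.~3, 1987.

\bibitem{VWW} S.~S. Vempala, R.~Wang, and D.~P. Woodruff, ``The communication complexity of optimization,'' in \emph{Proc. SODA}, 2020.

\bibitem{AK} D.~Alistarh and J.~H. Korhonen, ``Towards tight communication lower bounds for distributed optimisation,'' arXiv:2010.08222.

\bibitem{Ghadiri} M.~Ghadiri, Y.~T. Lee, S.~Padmanabhan, W.~Swartworth, D.~Woodruff, and G.~Ye, ``Improving the bit complexity of communication for distributed convex optimization,'' arXiv:2403.19146.

\bibitem{LKH} C.-Y. Lin, V.~Kostina, and B.~Hassibi, ``Differentially quantized gradient methods,'' \emph{IEEE Trans. Inf. Theory}, vol.~68, 2022.

\bibitem{MSL} S.~Magn\'usson, H.~Shokri-Ghadikolaei, and N.~Li, ``On maintaining linear convergence of distributed learning and optimization under limited communication,'' \emph{IEEE Trans. Signal Process.}, vol.~68, 2020. arXiv:1902.11163.

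\bibitem{Michelusi} N.~Michelusi, G.~Scutari, and C.-S. Lee, ``Finite-bit quantization for distributed algorithms with linear convergence,'' arXiv:2107.11304.

\bibitem{CLY} X.~Chen, Y.~Li, and M.~Yannakakis, ``Computing a fixed point of contraction maps in polynomial queries,'' \emph{J. ACM}, vol.~72, no.~4, 2025.

\bibitem{HLSW} S.~Haslebacher, J.~Lill, P.~Schnider, and S.~Weber, ``Query-efficient fixpoints of $\ell_p$-contractions,'' arXiv:2503.16089.

\bibitem{DGM} J.~Diakonikolas, C.~Guzm\'an, and D.~Mart\'inez-Rubio, ``Oracle complexity lower bounds for approximating fixed points of weakly contractive $\ell_p$ maps,'' arXiv:2612.31196.

\bibitem{RW} T.~Roughgarden and O.~Weinstein, ``On the communication complexity of approximate fixed points,'' in \emph{Proc. FOCS}, 2016.

\bibitem{GKP} A.~Ganor, Karthik C.~S., and D.~P\'alv\"olgyi, ``On communication complexity of fixed point computation,'' arXiv:1909.10958.

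\bibitem{Greenberg} J.~Greenberg, ``Consistent majority rules over compact sets of alternatives,'' \emph{Econometrica}, vol.~47, 1979.

\bibitem{GPW} M.~G\"o\"os, T.~Pitassi, and T.~Watson, ``Query-to-communication lifting for BPP,'' in \emph{Proc. FOCS}, 2017.

\bibitem{CFKMP} A.~Chattopadhyay, Y.~Filmus, S.~Koroth, O.~Meir, and T.~Pitassi, ``Query-to-communication lifting using low-discrepancy gadgets,'' arXiv:1904.13056.

\bibitem{Ostrand} P.~A. Ostrand, ``Dimension of metric spaces and Hilbert's problem 13,'' \emph{Bull. Amer. Math. Soc.}, vol.~71, 1965.

\bibitem{Afshani} P.~Afshani, M.~Agrawal, B.~Doerr, C.~Doerr, K.~G. Larsen, and K.~Mehlhorn, ``The query complexity of a permutation-based variant of Mastermind,'' \emph{Discrete Appl. Math.}, vol.~260, 2019.

\bibitem{McShane} E.~J. McShane, ``Extension of range of functions,'' \emph{Bull. Amer. Math. Soc.}, vol.~40, 1934.

\bibitem{Frieze} A.~M. Frieze, ``On the independence number of random graphs,'' \emph{Discrete Math.}, vol.~81, 1990.

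\bibitem{Talagrand} M.~Talagrand, ``Concentration of measure and isoperimetric inequalities in product spaces,'' \emph{Publ. Math. IH\'ES}, vol.~81, 1995.

\end{thebibliography}

\end{document}
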